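\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}\newcommand{\N}{\mathcal N}
\newcommand{\Pm}{\mathcal P}\newcommand{\Rm}{\mathcal R}
\newcommand{\Sm}{\mathcal S}\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Om}{\Omega}\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}\newcommand{\si}{\sigma}
\newcommand{\wt}{\widetilde}\newcommand{\wh}{\widehat}
\newcommand{\for}{\quad\text{for}\ }
\newcommand{\where}{\quad\text{where}\ }
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
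\newtheorem{corollary}[theorem]{Corollary}

\title{Pointwise stagnation of the residual\\
in V-cycle preconditioned iterations\\
for shifted systems on nonobtuse meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Time discretization of the heat equation by Laplace transformation leads to
finite element systems with a complex shift, for which a multigrid V-cycle is
a natural preconditioner. We consider linear elements on regular refinements
of a nonobtuse triangulation of a convex polygon, with a fixed number of
damped Jacobi or directional Gauss--Seidel sweeps. Under an explicit
nonresonance condition we show, for every fixed nonzero right hand side in
$H^s$, $s>0$, and $h$ small, that each element of unit energy in the Krylov
space of order $c\log(1/h)$ has a discrete Laplacian bounded by $h^\ga$
outside a set of measure $h^\ga$. Hence, although the error decreases
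geometrically in energy, no Krylov method started from zero achieves any
asymptotic reduction of the residual in $L_p$, $p>1$, in this many steps.
Excluding only one configuration for each smoother, we also show that of the
order of $\log(1/h)$ V-cycles are needed to halve the worst-case error in the
maximum norm, whatever polynomial acceleration is used.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Let $\Om\subset\R^2$ be a convex polygon, let $V_h\subset H_0^1(\Om)$ be a
complex space of piecewise linear finite elements, and define $A:V_h\to V_h$
by $(Av,\chi)=(\nabla v,\nabla\chi)$ for $\chi\in V_h$. Here $(\cdot,\cdot)$
and $\|\cdot\|$ refer to $L_2(\Om)$. With $P_h$ the $L_2$-projection onto
$V_h$, our subject is the iterative solution of
\begin{equation}\label{1.eq}
A_zw_h:=zw_h+Aw_h=P_hg,\where z\in\mathbb C\setminus(-\infty,0).
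\end{equation}
One such equation arises at each quadrature point when the semidiscrete heat
equation is solved by numerical inversion of the Laplace
transform~\cite{SST}. The case $z=0$ is Poisson's equation.

McLean and Thom\'ee \cite{MT} precondition \eqref{1.eq} by a Hermitian
approximation $B$ of $(\mu I+A)^{-1}$, with $\mu$ real, and study a Richardson
and a conjugate gradient (CG) method. When started from zero, these methods,
like GMRES, have their $n$th iterate in
\begin{equation}\label{1.kry}
W_n:=\operatorname{span}\{Bg,GBg,\dots,G^{n-1}Bg\},\where G:=BA_z,
\end{equation}
and where we write $Bg$ for $BP_hg$. Their most effective practical choice of
$B$ consists of multigrid V-cycles. The analysis in \cite{MT} uses norms of
energy type, but the $L_2$-norm enters twice. The norm of the residual is
suggested as a stopping test, and the sufficient condition
\cite[Corollary~2.6]{MT} for the sharper Richardson estimate asks that
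$I-B(\mu I+A)$ be small in $L_2$. It is observed there that $k$ cycles meet
this condition when $k$ is large, but not how $k$ depends on $h$. We ask
whether the mesh independent convergence of V-cycle preconditioned iterations
survives in $L_2$, in the maximum norm, or even at a typical mesh point.

We consider the geometric V-cycle on regular refinements of a nonobtuse
triangulation, with any fixed number of damped Jacobi or directional
Gauss--Seidel sweeps, and keep $z$ and $\mu\ge0$ fixed. Our main result,
Theorem~\ref{t.main}, assumes that no edge of the coarsest mesh is resonant in
the sense of \eqref{2.res}. For Jacobi smoothing this excludes finitely many
damping parameters, and for the five-point Laplacian only $\omega=\frac12$.
We show that for \emph{every} nonzero $g\in H^s(\Om)$, $s>0$, and $h$ small,
there is a set $Z_h$ of measure at most $h^\ga$ such that
\begin{equation}\label{1.main}
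|Av|\le h^\ga\|\nabla v\|\quad\text{in }\Om\setminus Z_h,
\qquad\text{for all }v\in W_n,\quad n\le c\log(1/h).
\end{equation}
Here $c$ and $\ga$ are positive and depend on $g$ only through $s$. For
Poisson's equation, $c\log(1/h)$ V-cycles thus reduce the energy norm of the
error by a power of $h$, and yet at all but a vanishing fraction of the points
the residual has not moved from its initial value by more than $O(h^\ga)$. We
deduce that the least $L_p$-norm of the residual over $W_n$ is asymptotically
at least $\|g\|_{L_p}$, for $1<p\le\infty$, and for $p=1$ as well when $z=0$.
In particular, right preconditioned GMRES in $L_2$ stagnates.

Our second result, Theorem~\ref{t.max}, concerns the error operator
$E:=I-B(\mu I+A)$ of the V-cycle. It allows resonant edges, and excludes just
one configuration for each smoother. For $h$ small and $1\le p\le\infty$,
every polynomial $Q$ with $Q(1)=1$ satisfies
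\begin{equation}\label{1.max}
\|Q(E)\|_{L_p}\ge c,\quad\text{if }\deg Q\le c\log(1/h).
\end{equation}
Hence no bound of the form $\|E^n\|_{L_\infty}\le C(\log(1/h))^m\varrho^n$,
$\varrho<1$, can hold, and the number $k$ above has to grow like $\log(1/h)$.
The order $\log(1/h)$ is best possible in both \eqref{1.main} and
\eqref{1.max}.

Uniform convergence of the V-cycle in the energy norm is due to Braess and
Hackbusch \cite{BH}; see also \cite{Br}. For the W-cycle with sufficiently
many smoothing steps, convergence in $L_2$ is classical \cite{Ha}.
Maximum-norm estimates with logarithmic factors go back to Reusken \cite{Re},
and the W-cycle has recently been studied in $L_p$ and $W^{1,p}$ in \cite{LP}.
Wong \cite{Wo} gives examples of divergent V-cycles under the axioms used for
cell-centred schemes, whereas our V-cycle is the standard convergent one.
Multigrid transfer operators are related to subdivision schemes in
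\cite{CDRT}, in order to prove convergence in energy.

The mechanism behind \eqref{1.main} is as follows. The second derivatives of a
coarse grid function are measures on the edges. The smoothing steps on the
finer levels spread these measures, but not evenly, and the limit is singular.
Since their mass is essentially conserved, we look for decay in $L_{3/4}$
rather than for growth in a stronger norm. Singularity of infinite
convolutions of this kind is known from Erd\H os \cite{Er} and from the theory
of refinement equations \cite{Pr}, and our estimates between levels are
modelled on those for Besov spaces in \cite{FJ}. The point here is that the
decay persists through logarithmically many complete cycles, and for arbitrary
linear combinations of the iterates.

Section~\ref{s2} defines the V-cycle, and Section~\ref{s3} treats the smoothed
edge measures. In Section~\ref{s4} we estimate the vectors that span $W_n$.
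In Section~\ref{s5} we use the CG method of \cite{MT} to pass to all of $W_n$,
and in Section~\ref{s6} we prove \eqref{1.max}. Section~\ref{s7} discusses the
five-point Laplacian and the size of the effect.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The V-cycle preconditioner}\label{s2}
Throughout, $\T_0$ is a triangulation of $\Om$ \emph{without obtuse angles},
and $\T_j$ is obtained from $\T_{j-1}$ by joining the midpoints of the edges.
We put $h_j:=2^{-j}$ and $h:=h_J$, and base $V_h$ on $\T_J$. Let $\M_j$ and
$\Sm_j$ be the mass and stiffness matrices on $\T_j$, let
$\A_j:=\mu\M_j+\Sm_j$, and let $\Pm_j$ be the matrix of the inclusion of level
$j-1$ in level $j$. Positive constants $C$ and $c$ are independent of $h$, of
the levels and of the number of iterations.

A smoothing step has the error matrix $\K_j:=I-\N_j^{-1}\A_j$, with one of the
following choices.
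\begin{itemize}
\item[(J)] $\N_j=\omega^{-1}\operatorname{diag}\A_j$, where $0<\omega<1$.
\item[(GS)] $\N_j$ is the lower triangular part of $\A_j$, including the
diagonal, the nodes being ordered by their coordinate in a fixed direction
that is not orthogonal to any edge of $\T_0$. We then put $\omega:=1$.
\end{itemize}
The symmetric V-cycle with $\nu\ge1$ sweeps before and after the coarse grid
correction is given by $\B_0:=\A_0^{-1}$ and
\begin{equation}\label{2.rec}
\begin{aligned}
\B_j&:=\Rm_j+(\K_j^\nu\Pm_j)\,\B_{j-1}\,(\K_j^\nu\Pm_j)^T,\\
\Rm_j&:=\sum_{l=0}^{\nu-1}(\K_j^l\N_j^{-1})(\N_j+\N_j^T-\A_j)
(\K_j^l\N_j^{-1})^T.
\end{aligned}
\end{equation}
For $f\in L_2$, the nodal vector of $Bf$ is $\B_J$ times the load vector of
$f$. With $\F_j:=\K_J^\nu\Pm_J\cdots\K_{j+1}^\nu\Pm_{j+1}$ we have the familiar
additive form, cf.~\cite{Va},
\begin{equation}\label{2.add}
\B_J=\F_{j_0}\B_{j_0}\F_{j_0}^T+\sum_{j=j_0+1}^J\F_j\Rm_j\F_j^T,
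\for 0\le j_0\le J.
\end{equation}

Both $\Sm_j$ and $\M_j$ are diagonally dominant, so
$\A_j\le2\operatorname{diag}\A_j$. For either smoother, therefore,
$\N_j+\N_j^T-\A_j\ge cI$, and $\N_j^{\pm1}$ are uniformly bounded in $\ell_2$.
Thus $\K_j$ and $\F_j$ do not increase the energy norm
$(\mu\|v\|^2+\|\nabla v\|^2)^{1/2}$, and $0\le\B_j\le\A_j^{-1}$. Since $\Om$ is
convex, the classical theory \cite{BH,Br} shows that $E$ is selfadjoint in the
energy inner product, with spectrum in $[0,\varrho]$, where $\varrho<1$ is
independent of $h$. The norm of $(u,v)_B:=(B^{-1}u,v)$ is therefore uniformly
equivalent to $\|\nabla v\|$. Since $(Gu,v)_B=(A_zu,v)$ we have, as in
\cite[Lemma~3.1]{MT}, with $\phi:=\arg z$ and $\arg0:=0$,
\begin{equation}\label{2.range}
\|Gv\|_B\le C\|v\|_B,\qquad
\Re\bigl(e^{-i\phi/2}(Gv,v)_B\bigr)\ge c\|v\|_B^2.
\end{equation}
In particular, $I-te^{-i\phi/2}G$ is a uniform contraction for a small $t>0$.
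So $W_n$ contains approximations of $w_h$ with energy error $Ce^{-cn}\|g\|$,
and, by an inverse inequality, with residual $Ch^{-1}e^{-cn}\|g\|$ in $L_2$.
This shows that \eqref{1.main} fails if $c$ is large.

An edge $e$ of a triangle $\tau\in\T_0$ with edges $e_1,e_2,e_3$ will be called
\emph{resonant} if
\begin{equation}\label{2.res}
\omega s_e=1,\where s_e:=\frac{4|e|^2}{|e_1|^2+|e_2|^2+|e_3|^2}\in(0,2].
\end{equation}
We call $\tau$ \emph{exceptional} in case (J) if it is equilateral and
$\omega=\frac34$, and in case (GS) if it is right isosceles and the right angle
is at the second of its three vertices in the ordering. Since $\sum_es_e=4$,
a nonexceptional triangle has a nonresonant edge. An exceptional triangle
always has a resonant edge.

Now fix $\tau$, place the origin at its first vertex, and orient the edges
from earlier to later vertices, so that $e_3=e_1+e_2$. In case (J) any
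ordering will do. Inside $\tau$, the mesh $\T_j$ coincides with the infinite
three-direction mesh on $\La_j:=h_j\La$, where $\La:=\Z e_1+\Z e_2$. We
identify a vector $\bs a$ on $\La_j$ with the measure $\sum_x\bs a(x)\delta_x$,
and write $\check{\bs a}$ for its reflection in the origin and
$\wh{\bs a}(\xi):=\sum_x\bs a(x)e^{-i\xi\cdot x}$. If $a_k\ge0$ is the
cotangent of the angle opposite $e_k$, then the stiffness matrix on $\La$ is
convolution with
\[
a_0(\delta_0-\bs b-\check{\bs b}),\where a_0:=2(a_1+a_2+a_3),\quad
\bs b:=a_0^{-1}\sum_{k=1}^3a_k\delta_{e_k}.
\]
As $\bs b$ has mass $\frac12$, a sweep with $\mu=0$ is convolution with a
\emph{probability} measure, namely
\[
\bs k=(1-\omega)\delta_0+\omega(\bs b+\check{\bs b})\quad\text{for (J)},\qquad
\bs k=\check{\bs b}*\sum_{l\ge0}\bs b^{*l}\quad\text{for (GS)}.
\]
For an edge $e$ we denote the other two by $e'$ and $e''$, and choose $\xi_e$
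so that $\xi_e\cdot e=0$ and $|\xi_e\cdot e'|=|\xi_e\cdot e''|=1$.

\begin{lemma}\label{l.sym}
Let $\tau$ be nonexceptional. Then $\wh{\bs k}(t\xi_e)\ne0$ for
$|t|\le\frac12\pi$, and $\wh{\bs k}(\pi\xi_e)=0$ if and only if $e$ is resonant.
\end{lemma}
\begin{proof}
The cotangents of the angles adjacent to $e$ add up to $|e|^2/(2|\tau|)$, so
\[
2\Re\wh{\bs b}(t\xi_e)=1-s_e\sin^2(t/2).
\]
For (J) this gives $\wh{\bs k}(t\xi_e)=1-\omega s_e\sin^2(t/2)$, and the result
follows since $\omega s_e<2$. For (GS), $\wh{\bs k}$ and $\wh{\bs b}$ have the
same zeros, and $\wh{\bs b}(\pi\xi_e)=\frac12(1-s_e)$. A zero with
$|t|\le\frac12\pi$ requires $|t|=\frac12\pi$ and $s_e=2$, so that $e$ is a
hypotenuse. The imaginary part then vanishes only if the two acute angles are
equal and $\xi_e\cdot e'=-\xi_e\cdot e''$, that is, $e=e_3$. This is the
exceptional case.
\end{proof}

To include $\mu>0$ we use the submultiplicative norms
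\[
\|\varsigma\|_{(i)}:=\int_{\R^2}e^{\alpha|x|/h_i}\,d|\varsigma|(x)
\]
on measures, with $\alpha>0$ so small that $\|\bs b\|_{(0)}<1$. The mass term
changes the stencils of $\A_j$ and $\N_j$ by $O(h_j^2)$. By a Neumann series
there is thus a $j_*$ such that, for $j\ge j_*$, the counterparts of
$\N_j^{-1}$, $\Rm_j$ and $\K_j^\nu$ on $\La_j$ are convolutions with measures
that are bounded in $\|\cdot\|_{(j)}$. We denote the last two by $\bs R_j$ and
$\bs\kappa_j$, and use only levels $j\ge j_*$ on the infinite mesh. A
superscript $0$ will refer to $\mu=0$. Then
\begin{equation}\label{2.kap}
\|\bs\kappa_j-\bs\kappa_j^0\|_{(j)}\le Ch_j^2,\qquad
\|\bs\kappa_j\|_{(i)}\le1+C2^{i-j},\for i\le j.
\end{equation}
The second bound follows from the first, because $\bs\kappa^0_j$ is a
probability measure and $e^{ty}\le1+te^y$ for $0\le t\le1$. Consequently,
\begin{equation}\label{2.sig}
\si_j:=\bs\kappa_{j+1}*\dots*\bs\kappa_J\quad\text{satisfies}\quad
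\|\si_j\|_{(j)}\le C,\quad \si_j(\R^2)=1+O(h_j^2).
\end{equation}
On the infinite mesh, $\F_j$ maps a piecewise linear function $v$ of level $j$
to $\si_j*v$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Smoothed edge measures}\label{s3}
In this section and the next, $\tau$ is nonexceptional. For discrete measures
we set
\[
[\bs a]:=\sum_x|\bs a(x)|^{3/4},\qquad
[\nabla_j\bs a]:=\sum_{k=1}^3[(\delta_0-\delta_{h_je_k})*\bs a].
\]
Then $[\bs a+\bs a']\le[\bs a]+[\bs a']$ and
$[\bs a*\bs a']\le[\bs a][\bs a']$, and in particular
$[\nabla_j\bs a]\le6[\bs a]$. For any set $S$ and weight $U>0$, H\"older's
inequality gives
\begin{equation}\label{3.hold}
\sum_S|\bs a|^{3/4}\le\Bigl(\sum_SU|\bs a|\Bigr)^{3/4}
\Bigl(\sum_SU^{-3}\Bigr)^{1/4}.
\end{equation}
Hence, if $\bs a$ is supported on a translate of $\La_j$,
\begin{equation}\label{3.triv}
[\bs a]\le C\,2^{(j-i)/2}\|\bs a\|_{(i)}^{3/4},\for 0\le i\le j.
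\end{equation}
The exponent $\frac12$ is attained by an evenly spread measure. We shall
improve it for
\[
\bs m_{i,j}:=\mathop{\ast}_{l=i+1}^j
\bigl(\bs\kappa_l*\tfrac12(\delta_0+\delta_{h_le})\bigr),
\]
which describes how an edge of level $i$, parallel to $e$, is smoothed up to
level $j$.

Let $X_0,X_1,\dots$ be independent with the law
$\bs k^{*\nu}*\frac12(\delta_0+\delta_e)$, and let $\bs m_l$ be the law of
$Y_l:=\sum_{r<l}2^rX_r$. Then $\bs m^0_{i,j}$ is the law of $h_jY_{j-i}$. In
the next two proofs we take $U(x):=1+2^{-l}|x|$, so that
$\mathbb E\,U(Y_l)^2\le C$ and $\sum_\La U^{-3}\le C4^l$.

\begin{lemma}\label{l.non}
If $e$ is nonresonant, then $[\bs m_l]\le C2^{(1/2-\ep)l}$ for some $\ep>0$.
\end{lemma}
\begin{proof}
The functions $\zeta_m(x):=\exp(-i\pi2^{-m}\xi_e\cdot x)$, $0\le m<l$, are
distinct characters of $\La/2^l\La$. Their average $\zeta$ therefore has mean
square $1/l$ over a period. On the other hand, since $\xi_e\cdot X_r$ is an
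integer,
\[
\zeta_m(Y_l)=\prod_{r=0}^m\exp(-i\pi2^{r-m}\xi_e\cdot X_r),\qquad
\mathbb E\,\zeta_m(Y_l)=\prod_{r=0}^m\wh{\bs k}(2^{-r}\pi\xi_e)^\nu.
\]
By Lemma~\ref{l.sym}, and since $\wh{\bs k}(\xi)=1+O(|\xi|)$, the last product
has a limit $\beta\ne0$ as $m\to\infty$. If $m'>m$, omitting the factors with
$r\le m$ changes $\zeta_{m'}(Y_l)$ by $O(2^{m-m'})$ in the mean, and makes it
independent of $\zeta_m(Y_l)$. Their covariance is thus $O(2^{m-m'})$, and
$\zeta(Y_l)$ has variance $O(1/l)$.

For $l$ large, Chebyshev's inequality now shows that the periodic set
$S:=\{x\in\La:|\zeta(x)|\ge\frac12|\beta|\}$ has density at most $C/l$, while
$\mathbb P(Y_l\notin S)\le C/l$. As $U$ varies by a bounded factor over each
period, $\sum_SU^{-3}\le C4^l/l$. By the Cauchy--Schwarz inequality,
$\sum_{\La\setminus S}U\bs m_l\le Cl^{-1/2}$. Applying \eqref{3.hold} to $S$
and to its complement, we find
\[
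[\bs m_l]\le C2^{l/2}(l^{-1/4}+l^{-3/8}).
\]
So $[\bs m_l]<2^{l/2}$ for some $l$, and the result follows from
$[\bs m_{l+l'}]\le[\bs m_l][\bs m_{l'}]$.
\end{proof}

For a resonant edge a weaker estimate will suffice. It is needed only for
Theorem~\ref{t.max}, and is proved by the transfer operator technique of
wavelet theory, cf.~\cite{Da}.

\begin{lemma}\label{l.res}
If $e$ is resonant, then $[\nabla_0\bs m_l]\le C2^{(1/2-\ep)l}$ for some
$\ep>0$.
\end{lemma}
\begin{proof}
We work on the torus dual to $\La$, with $|\xi|$ the distance to $0$, and put
\[
(T\varphi)(\xi):=\sum_{2\xi'=\xi}|\wh{\bs m}_1(\xi')|^2\varphi(\xi').
\]
Of the three nonzero points with $2\xi'=0$, one is $\pi\xi_e$ and the other two
have $e^{-i\xi'\cdot e}=-1$. Hence $\wh{\bs m}_1$ vanishes at all three, so the
restrictions $\bs m_{1,r}$ of $\bs m_1$ to the four cosets of $2\La$ have mass
$\frac14$ each. By Parseval's identity on $\La/2\La$,
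\[
(T1)(2\xi')=4\sum_{r}|\wh{\bs m}_{1,r}(\xi')|^2\le1.
\]
Equality requires $e^{-i\xi'\cdot x}$ to be constant on the support of each
$\bs m_{1,r}$. At least two of $a_1,a_2,a_3$ are positive, and for these the
support of $\bs k$ contains $\pm e_k$, so that the support of $\bs m_1$
contains two points differing by $2e_k$. Any two edges generate $\La$, and thus
$(T1)(\xi)<1$ for $\xi\ne0$.

Let $\varphi(\xi):=\min(1,|\xi|/t)$, with $t>0$ small. For $|\xi|\le t$ we have
\[
(T\varphi)(\xi)\le|\xi|/(2t)+C|\xi|^2\le\tfrac34\varphi(\xi),
\]
and for $|\xi|\ge t$ we have $T\varphi\le T1<1=\varphi$. By compactness,
$T\varphi\le\la\varphi$ with $0<\la<1$. For
$\bs a:=(\delta_0-\delta_{e_k})*\bs m_l$ it follows that
\[
\sum_x|\bs a(x)|^2\le C\int\varphi(\xi)\prod_{r<l}|\wh{\bs m}_1(2^r\xi)|^2\,d\xi
=C4^{-l}\int T^l\varphi\,d\xi\le C4^{-l}\la^l.
\]
We use this and H\"older's inequality for $|x|\le R2^l$, and \eqref{3.hold} for
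$|x|>R2^l$. This gives
$[\bs a]\le C2^{l/2}(\la^{3l/8}R^{5/4}+R^{-1/4})$, and we take $R=\la^{-l/4}$.
\end{proof}

\begin{proposition}\label{p.edge}
There is an $\ep\in(0,\frac12)$ such that, for each edge $e$ and $j_*\le i<j$,
\[
[\nabla_j\bs m_{i,j}]\le C2^{(1/2-\ep)(j-i)}.
\]
If $e$ is nonresonant, the same bound holds for $[\bs m_{i,j}]$.
\end{proposition}
\begin{proof}
Write $\bs m_{i,j}=\bs m_{i,i'}*\bs m_{i',j}$ with
$i':=\lfloor(i+j)/2\rfloor$. By \eqref{2.kap} and telescoping,
$\|\bs m_{i,i'}\|_{(i)}\le C$ and
$\|\bs m_{i',j}-\bs m^0_{i',j}\|_{(i')}\le Ch_{i'}^2$. Hence, by \eqref{3.triv},
\[
[\bs m_{i,i'}]\le C2^{(i'-i)/2},\qquad
[\bs m_{i',j}-\bs m^0_{i',j}]\le C2^{(j-i')/2}h_{i'}^{3/2}.
\]
Since $h_{i'}\le C2^{-(j-i)/2}$, it remains only to apply Lemma~\ref{l.non} or
\ref{l.res} to $\bs m^0_{i',j}$, and to decrease $\ep$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
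\section{Powers of the preconditioned operator}\label{s4}
Let $\Phi_j$ be the nodal basis function at the origin of $\La_j$, and put
$\psi_j:=\si_j*\Phi_j$. On the infinite mesh, $\F_j$ takes a nodal vector
$\bs d$ to the function $\bs d*\psi_j$, and $\F_j^T$ takes the load vector of
$f$ to the vector
\[
(r_jf)(x):=\langle f,\psi_j(\cdot-x)\rangle=(f*\check\si_j*\Phi_j)(x),
\for x\in\La_j.
\]
Here $f$ may be a finite measure or belong to $H^{-1}(\R^2)$. Functions on
$\Om$ are extended by zero. We set $\partial_e:=e\cdot\nabla$ and
\[
D_e:=\partial_{e'}\partial_{e''},
\]
and note that $\Delta$ is a linear combination of the three operators $D_e$.

If $\la_{e,j}$ is the uniform probability measure on the segment $[0,h_je]$,
then the representation of $\Phi_j$ as a box spline \cite{BHR} reads
\begin{equation}\label{4.box}
\Phi_j=2|\tau|h_j^2\,\delta_{-h_je_3}*\la_{e_1,j}*\la_{e_2,j}*\la_{e_3,j},
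\quad\text{and}\quad
h_j\partial_e\la_{e,j}=\delta_0-\delta_{h_je}.
\end{equation}
The next lemma bounds the effect on level $j$ of a correction made on level $i$.

\begin{lemma}\label{l.lev}
Let $v=\bs d*\psi_i$, with $\bs d$ summable on $\La_i$. Then, for each edge $e$,
\[
[\nabla_jr_jD_ev]\le C\,[\nabla_i\bs d]\times
\begin{cases}2^{-3(i-j)/4},&i\ge j,\\ 2^{(1/2-\ep)(j-i)},&i<j.\end{cases}
\]
If $e$ is nonresonant, the same bound holds for $[r_jD_ev]$.
\end{lemma}
\begin{proof}
Suppose that $\|\varsigma\|_{(j)}\le C$, and that $|\varphi|\le C$ with
$\varphi(x)=0$ for $|x|\ge Ch_j$. The values of $\varsigma*\varphi$ on any
translate of $\La_j$ then form a vector that is bounded in $\|\cdot\|_{(j)}$,
so by \eqref{3.triv},
\begin{equation}\label{4.samp}
\sum_{x\in\La_j}|(\varsigma*\varphi)(x-y)|^{3/4}\le C,\for y\in\R^2.
\end{equation}

Let $i\ge j$. By \eqref{4.box},
$\partial_{e'}v=h_i\,\bs d'*\la_{e,i}*\la_{e'',i}*\si_i$, where $\bs d'$ is a
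fixed multiple of a shifted first difference of $\bs d$. With
$\varsigma:=\la_{e,i}*\la_{e'',i}*\si_i*\check\si_j$ and
$\varphi:=h_j\partial_{e''}\Phi_j$ we thus have
\[
(r_jD_ev)(x)=\frac{h_i}{h_j}\sum_{y\in\La_i}\bs d'(y)\,(\varsigma*\varphi)(x-y).
\]
Hence \eqref{2.sig} and \eqref{4.samp} give
$[r_jD_ev]\le C(h_i/h_j)^{3/4}[\nabla_i\bs d]$, for any $e$.

Let $i<j$. Using \eqref{4.box} twice, and then
$\la_{e,l-1}=\frac12(\delta_0+\delta_{h_le})*\la_{e,l}$, we obtain
\[
D_ev=\bs d''*\la_{e,i}*\si_i=\bs d''*\bs m_{i,j}*\la_{e,j}*\si_j,
\]
where $\bs d''$ is $2|\tau|$ times a shifted second difference of $\bs d$.
Since $r_j$ commutes with convolution by measures on $\La_j$,
\[
r_jD_ev=\bs d''*\bs m_{i,j}*r_j(\la_{e,j}*\si_j).
\]
Here $[\bs d'']\le C[\nabla_i\bs d]$, and $[r_j(\la_{e,j}*\si_j)]\le C$ by
\eqref{4.samp}. Proposition~\ref{p.edge} completes the proof.
\end{proof}

We now return to $\Om$. From here on we assume, as we may, that $0<s<\frac12$
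and $\|g\|_{H^s(\Om)}=1$, and we put
\[
\ga_0:=\min(\tfrac12\ep,\tfrac34s),\qquad\theta:=\tfrac18\ga_0,\qquad
\eta:=\theta^2,\qquad j_0:=\lceil\eta J\rceil,\qquad\rho:=h_{j_0}^{1/2},
\]
with one $\ep$ for all nonexceptional triangles. Let $\tau(t)$ be the set of
points of $\tau$ at distance greater than $t$ from $\partial\tau$. For
$j_0\le j\le J$ we measure the size of $D_ev$ on the scale $h_j$ by
\[
N_j(v):=h_j^2\sum_{x\in\La_j\cap\tau(2\rho)}
\bigl|h_j^{-2}(r_jD_ev)(x)\bigr|^{3/4}.
\]
This functional, which depends on $\tau$ and $e$, is subadditive and
homogeneous of degree $\frac34$.

\begin{proposition}\label{p.pow}
Let $e$ be a nonresonant edge of a nonexceptional triangle, and let
$v_n:=G^{n-1}Bg$. Then, for $h$ small,
\[
N_j(v_n)\le C^n\,4^{j_0}\,h_j^{\ga_0},\for 1\le n\le J,\quad j_0\le j\le J.
\]
\end{proposition}
\begin{proof}
Put $v_0:=0$, $f_1:=g$ and $f_n:=zv_{n-1}$ for $n\ge2$, so that
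$v_n=B(f_n+Av_{n-1})$. By \eqref{2.range}, $\|\nabla v_n\|\le C^n$. As
$s<\frac12$, extension by zero is bounded in $H^s$, and so
\begin{equation}\label{4.mod}
\|f_n-f_n(\cdot-y)\|_{L_1(\R^2)}\le C^n|y|^s.
\end{equation}
Let $\bs y_n$ be $\B_{j_0}\F_{j_0}^T$ times the load vector of $f_n+Av_{n-1}$.
The corresponding function on $\T_{j_0}$ has energy norm at most $C^n$, so
$[\bs y_n]\le C^n4^{j_0}$ by H\"older's inequality.

We first imitate \eqref{2.add} on the infinite mesh, regarding the $f_n$ and
$\bs y_n$ as given. Thus $\wt v_0:=0$ and
$\wt v_n:=\sum_{j=j_0}^J\bs d_{n,j}*\psi_j$, where $\bs d_{n,j_0}$ is the
restriction of $\bs y_n$ to $\tau$ and
\[
\bs d_{n,j}:=\bs R_j*r_j(f_n-\Delta\wt v_{n-1}),\for j_0<j\le J.
\]
Set $K_0:=0$ and $K_n:=\max_j2^{-(1/2-\ga_0)j}[\nabla_j\bs d_{n,j}]$. Since
$0<\ga_0<\ep$,
\[
\sum_{i\ge j}2^{-3(i-j)/4}2^{(1/2-\ga_0)i}
+\sum_{i<j}2^{(1/2-\ep)(j-i)}2^{(1/2-\ga_0)i}\le C2^{(1/2-\ga_0)j},
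\]
and therefore, by Lemma~\ref{l.lev},
\begin{equation}\label{4.step}
[\nabla_jr_j\Delta\wt v_n]+[r_jD_e\wt v_n]\le CK_n2^{(1/2-\ga_0)j}.
\end{equation}
The translates of $\Phi_j$ sum to $1$, so $r_j$ is bounded with respect to
$\|\cdot\|_{(0)}$. Hence \eqref{4.mod} and \eqref{3.triv} give
$[\nabla_jr_jf_n]\le C^n2^{j/2}h_j^{3s/4}$. As $[\bs R_j]\le C$, we conclude
that $K_n\le C^n4^{j_0}+CK_{n-1}$. Thus $K_n\le C^n4^{j_0}$, with a larger $C$,
and \eqref{4.step} yields
\[
N_j(\wt v_n)\le h_j^{1/2}[r_jD_e\wt v_n]\le C^n4^{j_0}h_j^{\ga_0}.
\]

It remains to compare $v_n$ with $\wt v_n$. By \eqref{2.rec}, their nodal
vectors are produced from the $\bs y_l$ and the load vectors of the $f_l$,
$l\le n$, by the same sequence of at most $CJ^2$ operations on levels
$j\ge j_0$, performed on $\T_j$ and on $\La_j$, respectively. Each operation is
an addition, a subtraction, or a multiplication by $\Sm_j$, $\A_j$, $\Pm_j$,
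$\N_j$, $\N_j^{-1}$ or a transpose. These are uniformly bounded in $\ell_2$, so
all vectors that occur are bounded by $C^{J^2}$. The initial vectors agree at
the nodes interior to $\tau$.

Let $t\ge d\ge Ch_{j_0}$. If the operands in the two computations differ by at
most $\ep'$ at the nodes in $\tau(t)$, then the results differ by at most
\[
C\ep'+C^{J^2}e^{-\alpha d/h_{j_0}}\quad\text{at the nodes in }\tau(t+d).
\]
For the sparse matrices this is clear, since their rows coincide there. If
$\N_j\bs x=\bs f$, and $\wt\N_j\wt{\bs x}=\wt{\bs f}$ is the corresponding
equation on $\La_j$, we write
$\bs x|_\tau-\wt{\bs x}=\wt\N_j^{-1}\bigl(\wt\N_j(\bs x|_\tau)-\wt{\bs f}\bigr)$.
The vector in parentheses equals $\bs f-\wt{\bs f}$ in $\tau(t)$, and the
kernel of $\wt\N_j^{-1}$ is bounded in $\|\cdot\|_{(j)}$, which gives the
claim. The transpose is treated in the same way.

We take $d=c\rho/J^2$ and note that $\rho/h_{j_0}\ge h^{-\eta/2}$. It follows
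that
\[
|\nabla(v_n-\wt v_n)|\le C^{J^2}\exp(-ch^{-\eta/2}/J^2)\quad\text{in }\tau(\rho),
\]
while this gradient is bounded by $C^{J^2}$ everywhere. By \eqref{2.sig}, the
integral of $|\nabla\psi_j|$ over $|x|\ge\rho$ is at most
$Ce^{-\alpha\rho/h_j}$. Hence $N_j(v_n-\wt v_n)=O(h^m)$ for every $m$, and the
proof is complete.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conjugate gradient and other Krylov methods}\label{s5}
An element of $W_n$ of unit energy might have very large coefficients with
respect to $v_1,\dots,v_n$, so Proposition~\ref{p.pow} does not yet control
it. We shall show that this would make the CG method converge faster than the
same proposition allows. Let $w\in H^2(\Om)\cap H_0^1(\Om)$ solve
$zw-\Delta w=g$, and recall that $\|\nabla(w-w_h)\|\le Ch$.

\begin{proposition}\label{p.all}
Suppose that $D_ew\not\equiv0$ in $\tau$, for some nonresonant edge $e$ of some
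nonexceptional triangle $\tau$. Then, for every nonresonant edge of every
nonexceptional triangle, and $h\le h_*(g)$,
\[
N_J(v)\le h^\theta\|\nabla v\|^{3/4},\for v\in W_n,\quad n\le c\log(1/h).
\]
Here $c$ depends on $g$ only through $s$.
\end{proposition}
\begin{proof}
We choose $c$ so small that each of the finitely many expressions $C^n$ below
is at most $h^{-\eta}$. Constants with a subscript $g$ may depend on $g$.

Consider first the pair $\tau$, $e$ of the hypothesis, on the intermediate
level $j:=\lceil\theta J\rceil$. From the definition of $r_j$ we have
$\sum_x|r_jD_eu|\le Ch_j^{-1}\|\nabla u\|_{L_1}$, and hence
\begin{equation}\label{5.cont}
N_j(u)\le C\bigl(h_j^{-1}\|\nabla u\|\bigr)^{3/4},\for u\in H_0^1(\Om).
\end{equation}
Next, the step function with the values $r_jf/(2|\tau|h_j^2)$ on the cells of
$\La_j$ tends to $f$ in $L_1(\R^2)$ as $h\to0$. By \eqref{2.sig} this holds for
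continuous $f$ with compact support, and it extends to all $f\in L_1$ by
uniform boundedness. We apply this to $D_e$ of a compactly supported
$H^2$-extension of $w$. By the decay of $\psi_j$, the choice of extension
affects $N_j(w)$ only by $o(1)$. Thus
\begin{equation}\label{5.lim}
N_j(w)\to(2|\tau|)^{-1/4}\int_\tau|D_ew|^{3/4}\,dx>0,\quad\text{as }h\to0.
\end{equation}

Let $0\le m<n$ and suppose that $\dim W_m=m$. Let $q_m$ be the monic polynomial
of degree $m$ for which $q_m(G)v_1$ is orthogonal to $W_m$ in
$(\cdot,\cdot)_B$. Its zeros are the eigenvalues of the compression of $G$ to
$W_m$, so by \eqref{2.range} their moduli are bounded above and away from zero.
Hence its coefficients, and $1/|q_m(0)|$, are bounded by $C^n$. The $m$th
iterate $w_m\in W_m$ of the preconditioned CG method of \cite[Section~3]{MT} is
given by
\[
w_h-w_m=q_m(G)w_h/q_m(0).
\]
As $Gw_h=v_1$, this is a combination of $v_1,\dots,v_m$ with coefficients
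bounded by $C^n$. Proposition~\ref{p.pow} gives
\[
N_j(w_m)\le C^n4^{j_0}h_j^{\ga_0}\le4h^{-\eta}h^{-2\eta}h^{8\eta}\to0.
\]
Since $N_j(w)\le N_j(w_m)+N_j(w-w_m)$, we infer from \eqref{5.cont} and
\eqref{5.lim} that $\|\nabla(w-w_m)\|\ge c_gh^\theta$. The same then holds with
$w_h$ in place of $w$. Using \eqref{2.range} once more,
\begin{equation}\label{5.low}
\|q_m(G)v_1\|_B=|q_m(0)|\,\|G(w_h-w_m)\|_B\ge c_gC^{-n}h^\theta.
\end{equation}
In particular $\dim W_{m+1}=m+1$, so by induction \eqref{5.low} holds for all
$m<n$.

The vectors $q_m(G)v_1$, $m<n$, form an orthogonal basis of $W_n$. Expanding
$v\in W_n$ in this basis and using \eqref{5.low}, we find
\[
v=\sum_{l=1}^n\beta_lv_l,\quad\text{with}\quad
|\beta_l|\le C_gC^nh^{-\theta}\|\nabla v\|.
\]
For any of the pairs $\tau$, $e$ in the conclusion, Proposition~\ref{p.pow}
with $j=J$ now shows
\[
N_J(v)\le C_gC^nh^{-\theta}4^{j_0}h^{\ga_0}\|\nabla v\|^{3/4}
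\le C_gh^{7\theta-3\eta}\|\nabla v\|^{3/4},
\]
which implies the result, since $\eta<\theta$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{t.main}
Let $B$ be the V-cycle of Section~\ref{s2}, on a nonobtuse triangulation $\T_0$
in which no triangle has a resonant edge, and let $s>0$. There are $c,\ga>0$
with the following property. For each nonzero $g\in H^s(\Om)$ and
$h\le h_*(g)$, there is a set $Z_h\subset\Om$ with $|Z_h|\le h^\ga$ such that
\[
|Av|\le h^\ga\|\nabla v\|\quad\text{in }\Om\setminus Z_h,
\quad\text{for all }v\in W_n,\quad n\le c\log(1/h).
\]
\end{theorem}
\begin{proof}
No triangle is exceptional, and $\Delta w\not\equiv0$ because $w\ne0$. The
hypothesis of Proposition~\ref{p.all} is therefore satisfied, and its
conclusion holds for all edges of all triangles. Put
$\Om(t):=\bigcup_{\tau\in\T_0}\tau(t)$, and let $\bs v$ be the nodal vector of
$v\in W_n$. At the nodes interior to $\tau$ we have $\Sm_J\bs v=-r_J\Delta v$,
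so that
\[
h^2\sum_{x\in\Om(2\rho)}|h^{-2}(\Sm_J\bs v)(x)|^{3/4}
\le Ch^\theta\|\nabla v\|^{3/4},
\]
the sum being taken over nodes. The nodal vector of $Av$ is
$\M_J^{-1}\Sm_J\bs v$. Since $h^{-2}\M_J$ is sparse, with spectrum in a fixed
compact subset of $(0,\infty)$, we have
$|(\M_J^{-1})_{xy}|\le Ch^{-2}e^{-c|x-y|/h}$; see \cite{DMS}. The nodes
$y\notin\Om(2\rho)$ thus contribute $O(h^m)\|\nabla v\|$, for every $m$, to the
values of $Av$ in $\Om(3\rho)$. By subadditivity it follows that
\[
\int_{\Om(4\rho)}|Av|^{3/4}\,dx\le Ch^\theta\|\nabla v\|^{3/4}.
\]
Take $n=\lfloor c\log(1/h)\rfloor$, let $u_1,\dots,u_n$ be a basis of $W_n$
with orthonormal gradients, and set $\Psi:=\sum_l|Au_l|$. Then
$|Av|\le\Psi\|\nabla v\|$ for all $v\in W_n$. With $\ga:=\frac14\eta$, the set
$Z_h:=\{\Psi>h^\ga\}$ satisfies
\[
|Z_h|\le C\rho+Cnh^{\theta-3\ga/4}\le h^\ga
\]
for $h$ small, because $\rho\le h^{2\ga}$ and $\theta>4\ga$.
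\end{proof}

Thus any sequence of such iterates that converges to $w$ in $H^1$ has
residuals that converge in measure to $g-zw=-\Delta w$, and not to zero. The
best residuals behave as follows.

\begin{corollary}\label{c.res}
Under the assumptions of Theorem~\ref{t.main}, let
$n=\lfloor c\log(1/h)\rfloor$. If $1<p\le2$ and $p':=p/(p-1)$, then for $h$
small,
\begin{equation}\label{5.blow}
\|A_zv\|_{L_p}\ge c_p\,h^{-\ga/(2p')}\|\nabla v\|,\for v\in W_n.
\end{equation}
Moreover, for $1<p\le\infty$, and also for $p=1$ if $z=0$,
\[
\liminf_{h\to0}\ \min_{v\in W_n}\|P_hg-A_zv\|_{L_p}\ge\|g\|_{L_p}.
\]
\end{corollary}
\begin{proof}
By the theorem and H\"older's inequality,
\[
\|\nabla v\|^2=(Av,v)\le Ch^\ga\|\nabla v\|^2
+\|Av\|_{L_p}|Z_h|^{1/(2p')}\|v\|_{L_{2p'}}.
\]
Since $\|v\|_{L_{2p'}}+\|zv\|_{L_p}\le C_p\|\nabla v\|$, this gives
\eqref{5.blow}.

For the second part it suffices to consider a sequence of $v\in W_n$, with
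$h\to0$, whose residuals are bounded in $L_p$. If $p>1$, then \eqref{5.blow},
with the exponent $\min(p,2)$, shows $\|\nabla v\|\to0$. If $p=1$ and $z=0$,
the discrete Sobolev inequality $\|v\|_{L_\infty}\le CJ^{1/2}\|\nabla v\|$, see
\cite{Th}, shows $\|\nabla v\|\le CJ^{1/2}$. In both cases $A_zv\to0$ in
measure by the theorem. A subsequence of the residuals then tends to $g$ almost
everywhere, and the result follows by Fatou's lemma, or directly if $p=\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error reduction in the maximum norm}\label{s6}
We now take $z=\mu$, so that $G=I-E$, and write $\|\cdot\|_{L_p}$ also for the
operator norm on $V_h$. The maximum norm of the error is dual to the $L_1$-norm
of the residual. To work with a single nonresonant edge we need the following
discrete Calder\'on--Zygmund inequality. If $\bs u$ is finitely supported on
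$\La$, if $\bs u''$ is one of its second differences along edges, and if $\Sm$
is the stiffness matrix on $\La$, then
\begin{equation}\label{6.cz}
\#\{x:|\bs u''(x)|>t\}\le Ct^{-1}\sum_x|(\Sm\bs u)(x)|,\for t>0.
\end{equation}
In fact, the symbol of $\Sm$ vanishes only at $\xi=0$, and nondegenerately. The
multiplier that takes $\Sm\bs u$ to $\bs u''$ thus has derivatives of order $m$
bounded by $C_m|\xi|^{-m}$, for $m\ge0$. It is therefore bounded on $\ell_2$,
its kernel has first differences of size $O(|x|^{-3})$, and the weak type
$(1,1)$ theorem \cite[Chapter~I, \S5]{St} applies. Note that \eqref{6.cz} is
unchanged when $\La$ is scaled.

\begin{theorem}\label{t.max}
Let $B$ be the V-cycle of Section~\ref{s2}, on a nonobtuse triangulation $\T_0$
with at least one nonexceptional triangle. There is a $c>0$ such that, for $h$
small, $1\le p\le\infty$, and every polynomial $Q$ with $Q(1)=1$ and
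$\deg Q\le c\log(1/h)$,
\[
\|Q(E)\|_{L_p}\ge c.
\]
The least degree for which $Q(1)=1$ and $\|Q(E)\|_{L_p}\le\frac12$ can be
achieved lies between two positive multiples of $\log(1/h)$.
\end{theorem}
\begin{proof}
Let $e$ be a nonresonant edge of a nonexceptional triangle $\tau$. Fix
$w\in C_0^\infty(\tau)$, $w\ne0$, and put $g:=\mu w-\Delta w$. Then
$D_ew\not\equiv0$, so Proposition~\ref{p.all} applies. Let
$M:=\|Q(E)\|_{L_p}$, and assume that $M\le1$. We have $Q(E)w_h=w_h-v$, with
$v\in W_n$ and $n=\deg Q$.

Since $E$ is selfadjoint in the energy inner product, the energy norm of $Q(E)$
is its spectral radius, which is at most $M$. Thus
$\|\nabla(w_h-v)\|\le CM$ and $\|\nabla v\|\le C$, and so
$N_J(v)\le Ch^\theta$. Since $E$ is also real, we have for $\chi\in V_h$,
\[
|(A_\mu(w_h-v),\chi)|=|(g,\bar Q(E)\chi)|\le CM\|\chi\|_{L_\infty}.
\]
This bounds the load vector of $A_\mu(w_h-v)$ by $CM$ in $\ell_1$.

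Let $I_h$ denote nodal interpolation. The mesh is uniform near the support of
$w$, and $\sum_{k=1}^3a_k\partial_{e_k}^2=2|\tau|\Delta$. By Taylor expansion,
the entries of the load vector of $A_\mu(I_hw-w_h)$ are therefore $O(h^3)$.
Hence $u:=I_hw-v$, with nodal vector $\bs u$, satisfies
\[
\|\nabla u\|+\sum_x|(\Sm_J\bs u)(x)|\le C(M+h).
\]
Choose $\varphi\in C_0^\infty(\tau)$ equal to $1$ near the support of $w$, and
let $u_*:=I_h(\varphi u)$. By the product rule for differences,
\[
\sum_x|(\Sm_J\bs u_*)(x)|\le C\sum_x|(\Sm_J\bs u)(x)|+C\|u\|_{W^{1,1}}
\le C(M+h).
\]
By \eqref{4.box}, $r_JD_eu_*$ is $2|\tau|$ times the mean of two second
differences of $\bs u_*$. Since $\tau$ contains $O(h^{-2})$ nodes,
\eqref{6.cz} gives
\[
N_J(u_*)\le C\int_0^\infty t^{-1/4}\min\Bigl(1,\frac{M+h}t\Bigr)\,dt
\le C(M+h)^{3/4}.
\]
Wherever $r_JD_eI_hw$ is nonzero, it equals $r_JD_e(u_*+v)$. Consequently,
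\[
N_J(I_hw)\le N_J(u_*)+N_J(v)\le C(M+h)^{3/4}+Ch^\theta.
\]
As $h^{-2}r_JD_eI_hw=2|\tau|D_ew+O(h)$, the left hand side has a positive
limit. This shows $M\ge c$, with constants independent of $p$ and $Q$.

If $\|Q(E)\|_{L_p}\le\frac12$, we choose $m$ with $2^{-m}<c$ and apply the
first part to $Q^m$, to find $m\deg Q>c\log(1/h)$. Conversely, inverse
inequalities and the energy estimate give $\|E^n\|_{L_p}\le Ch^{-3}\varrho^n$.
\end{proof}

The last argument works with any fixed number in $(0,1)$ in place of $\frac12$.
If the preconditioner in \cite[Corollary~2.6]{MT} consists of $k$ of our
V-cycles, the hypothesis of that corollary reads $\|E^k\|_{L_2}\le\delta$, with
$\delta$ below a threshold less than $1$ when $z$ is not real. It can therefore
hold only if $k\ge c\log(1/h)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A model problem}\label{s7}
Let $\Om$ be the unit square, divided into squares that are cut by parallel
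diagonals, so that $\Sm_j$ is the five-point Laplacian. Then $s_e=1$ for the
horizontal and vertical edges, and $s_e=2$ for the diagonals.

For Jacobi smoothing, Theorem~\ref{t.max} holds for every $\omega\in(0,1)$ and
every $\nu$. Theorem~\ref{t.main} and Corollary~\ref{c.res} hold for
$\omega\ne\frac12$, which includes the customary values $\frac23$ and
$\frac45$. For Gauss--Seidel smoothing by rows, from the lower left corner, the
horizontal and vertical edges are resonant, and Theorem~\ref{t.main} does not
apply. Theorem~\ref{t.max} does apply if the diagonals have slope $-1$. With
slope $+1$ all triangles are exceptional, and we make no claim.

The results are asymptotic, and a short calculation indicates how slowly the
edge measures concentrate. Take Jacobi smoothing with $\nu=1$ and $\mu=0$, a
horizontal edge $e$, and $t:=1-\frac12\omega$. The law $\bs n_l$ of
$\xi_e\cdot Y_l$ has the Fourier transform $\prod_{r<l}(t+(1-t)\cos2^r\xi)$,
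and $2^l\sum_x\bs n_l(x)^2$ would stay bounded if $\bs n_l$ were evenly spread.
This quantity is the mean value of $T^l1$, where $T$ is the one-dimensional
analogue of the operator in Lemma~\ref{l.res}. On the span of $1$ and
$\cos\xi$, $T$ has the matrix
\[
\begin{pmatrix}2t^2+(1-t)^2&2t(1-t)\\(1-t)^2&2t(1-t)\end{pmatrix}.
\]
Its largest eigenvalue is $(13+\sqrt{41})/18\approx1.08$ for $\omega=\frac23$,
and about $1.02$ for $\omega=\frac45$. With growth factors per level so close
to $1$, the stagnation should not be expected to show on meshes with ten or so
levels. We also note that our proofs do not cover obtuse meshes, red--black
orderings, or the algebraic multigrid solver used in the computations
of~\cite{MT}.

\end{document}
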